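\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{game}{Game}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Vertical Pricing with Private Information in Every Tier: Tight Efficiency Bounds for a Federated Learning Transaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model update in federated learning needs the agreement of a network operator, a server, and a user. We study how much of its value survives when they coordinate by quoting prices and each has private information. Our model is one indivisible transaction among $k$ participants who have independent private integer values in $[-H,H]$ and move once each. For $k=2$, letting a random side quote is known to secure a constant fraction of the first-best gains from trade. We show that no such guarantee holds for $k=3$. There is a market in which every equilibrium of every sequential (vertical) and simultaneous (horizontal) interaction structure obtains only an $O(1/\log H)$ fraction, although a truthful centralized mechanism attains the first best without an expected deficit. We then determine the worst-case efficiency of the vertical structure for every fixed $k$. It is $\Theta((\log H)^{-(k-1)})$ when the order of moves is fixed in advance, and $\Theta((\log H)^{-\lfloor (k-1)/2\rfloor})$ when the order may depend on the priors. A fair coin between any order and its reverse attains the latter rate in every equilibrium. The hard markets have irregular priors and rare trade, and they hide the size of the surplus in independent types through secret sharing.
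\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}
In federated learning, users train a model on their own devices and send the updates to a server \cite{mcmahan}. The server must compensate the users, and a network operator charges for carrying the updates. An update is therefore produced only if three self-interested participants agree on its terms.

Ding, Gao, and Huang \cite{ding} studied the network price and the participation reward together, under two ways of setting them:
\begin{itemize}
\item \emph{Vertical structure:} the operator quotes a price, the server then quotes a reward, and the user responds.
\item \emph{Horizontal structure:} the operator and the server quote at the same time, and the user responds.
\end{itemize}
They asked which structure serves society better and argued for the vertical one. In their model only users have private information. However, an operator also knows its own cost, and a server knows its own value for accuracy. Whoever quotes must then do so without knowing how much surplus there is to divide.

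For two participants, this difficulty has a simple remedy. Full efficiency is generally impossible \cite{ms}, and a fixed proposer may lose almost everything. Yet Deng, Mao, Sivan, and Wang \cite{dmsw} proved that a take-it-or-leave-it offer by a randomly chosen side secures a constant fraction of the first-best gains from trade, for all independent priors. One may hope that a good choice of interaction structure does the same for three participants, and for longer chains that include edge aggregators or resellers. This leads to three questions.

\smallskip
\noindent\textbf{Key Question 1:} \emph{With three privately informed participants, does some interaction structure always secure a constant fraction of the first best?}

\noindent\textbf{Key Question 2:} \emph{How does the loss grow with the number of tiers, and how much of it can the order of moves recover?}

\noindent\textbf{Key Question 3:} \emph{Is the loss forced by private information, or can a joint design avoid it?}

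\subsection{Contributions}
We answer these questions for one indivisible transaction among $k$ participants with independent private integer values in $[-H,H]$. Each participant moves once, by quoting a price or by responding to the quotes. Asymptotic statements are for fixed $k$ and growing $H$.
\begin{itemize}
\item \emph{No constant guarantee for three participants.} We construct one market in which all six vertical and all three horizontal structures obtain an $O(1/\log H)$ fraction of the first best, in every equilibrium (Theorem~\ref{thm:three}). Choosing the structure at random, or after seeing the priors, does not help.

\item \emph{A guarantee from reversing the order.} A fair coin between any vertical order and its reverse obtains an $\Omega((\log H)^{-\lfloor(k-1)/2\rfloor})$ fraction in every market and every equilibrium (Theorem~\ref{thm:upper}). For an order fixed in advance, the tight exponent is $k-1$ (Proposition~\ref{prop:fixed}).

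\item \emph{A matching limit for every number of tiers.} For every $k\ge3$, there is a market in which all $k!$ orders obtain an $O((\log H)^{-\lfloor(k-1)/2\rfloor})$ fraction in every equilibrium (Theorem~\ref{thm:general}). The exponent is the honest-majority threshold of secure computation, and the proof uses secret sharing.

\item \emph{Unbounded value of joint design.} In the markets of Theorems~\ref{thm:three} and~\ref{thm:general}, a truthful and individually rational centralized mechanism attains the first best with an expected budget surplus. The loss there comes entirely from the way prices are set.
\end{itemize}
Our model omits congestion and the choice of data size. The limits are worst-case results, and the markets that attain them have irregular priors under which efficient trade is rare.

\subsection{Related Work}
The closest work concerns bilateral trade. Deng et al.\ \cite{dmsw} proved the first constant guarantee, and Fei \cite{fei} improved it to $1/3.15$. The worst-case ratio of the random-offerer mechanism is now known to be at least $1/e$ (a result of Bei, Wu, and Zhou, described in \cite[Sec.~1.2]{liu}) and at most $0.437$ \cite{shang}. The optimal budget-balanced mechanism guarantees exactly $1/2$ \cite{liu}, and this extends to matching markets \cite{bei} and multidimensional two-sided markets \cite{bergemann}. In these models each trade involves two private types.

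Losses from successive markups go back to Spengler \cite{spengler}, and McAfee and McMillan \cite{mcafee} studied how information rents accumulate in a hierarchy. Perakis and Roels \cite{perakis} bounded the inefficiency of price-only contracts in supply chains with known costs. Babaioff, Blumrosen, and Nisan \cite{bbn} gave tight bounds for two sellers of complements who have known costs and price simultaneously. Other work treats a profit-maximizing broker \cite{broker}, chains of intermediaries with similar information \cite{glode}, and auction protocols for supply chains \cite{bn}. We know of no earlier worst-case bounds for the best order of a pricing chain with independent private information in three or more tiers.

Our proofs borrow several ideas. The operator $T$ of Section~\ref{sec:upper} is the ironed marginal revenue construction of \cite{myerson,bulow}, and equal-revenue distributions are the standard source of logarithmic pricing losses. Lemma~\ref{lem:direction} strengthens the bilateral inequality of \cite{dmsw}, with a different proof and a worse constant. Testing arithmetic progressions with squared norms comes from Behrend \cite{behrend}. Isolating the zeros of an additive function by powers of a small parameter resembles Strassen's use of tight sets \cite{strassen}. We also use Shamir's secret sharing \cite{shamir} and the multiplication of shares from \cite{bgw}.

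Section~\ref{sec:model} gives the model and Section~\ref{sec:upper} proves the guarantee. Sections~\ref{sec:three} and~\ref{sec:general} prove the limits for three participants and for any number of tiers. Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We describe the transaction, then the types and the efficiency measure, and finally the games.

\subsection{Federated Learning Transaction}
A user can train on a fixed amount of data at cost $\theta$. The operator can carry the resulting update at cost $\gamma$, and the server values the update at $v$. If it is delivered at network price $p$ and reward $r$, then the operator, the server, and the user obtain
\[
p-\gamma,\qquad v-r,\qquad r-p-\theta .
\]
Otherwise all three obtain zero. These are the payment flows of \cite{ding}. We leave out time slots, congestion, price caps, and the choice of data size, and we let $\gamma$ and $v$ be private as well as $\theta$.

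\subsection{Types and Efficiency}
More generally, a \emph{market} has $k\ge2$ risk-neutral participants. Participant $i$ privately learns a type $\xi_i$, drawn independently from a public prior with finite support $\Xi_i$. Its value for the transaction is an integer $x_i=x_i(\xi_i)\in[-H,H]$, where negative values are costs. The case above is $(x_1,x_2,x_3)=(-\gamma,v,-\theta)$.

The surplus is $S=\sum_i x_i$. With $z^+=\max(z,0)$, the first best and the gains from trade are
\[
\FB=\E[S^+],\qquad \GFT=\E[S\,\mathbf 1\{\text{trade}\}].
\]
Let $\mathcal M(k,H)$ be the set of such markets with $\FB>0$. Throughout the paper,
\[
t\triangleq\lfloor (k-1)/2\rfloor .
\]

\subsection{Game and Interaction Structure}
\begin{game}[Vertical Structure]\label{game:v}
Fix an order and label the participants $1,\dots,k$ along it.
\begin{itemize}
\item In Stage $j<k$, participant $j$ sees the earlier quotes and quotes a price $w_j\in\mathbb R$ to participant $j+1$.
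\item In Stage $k$, participant $k$ accepts or rejects.
\item On acceptance, trade occurs and participant $j$ obtains $x_j+w_j-w_{j-1}$, where $w_0=w_k=0$. On rejection, everyone obtains zero.
\end{itemize}
\end{game}
The order (operator, server, user), with $w_1=p$ and $w_2=p-r$, is the vertical structure of \cite{ding}.

\begin{game}[Horizontal Structure, $k=3$]\label{game:h}
Fix one participant as the responder.
\begin{itemize}
\item In Stage 1, each of the other two simultaneously quotes a payment, of either sign, to be received from the responder.
\item In Stage 2, the responder accepts both quotes or rejects. Trade and payments occur only on acceptance.
\end{itemize}
\end{game}
With the user as responder, this is the horizontal structure of \cite{ding}. Three participants thus have six vertical and three horizontal structures.

\begin{defn}[Equilibrium]
An equilibrium is a profile of possibly mixed strategies in which every type, after every history, uses only actions that maximize its expected payoff. The types of participants whose moves it has not observed follow their priors.
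\end{defn}

We call a participant's payoff in the event of trade its \emph{margin}. Choosing a quote is the same as choosing a margin, and everyone can secure zero. Hence, almost surely in any equilibrium,
\begin{equation}\label{eq:margin}
\text{trade occurs}\ \Longrightarrow\ \text{every margin lies in }[0,S].
\end{equation}
In Game~\ref{game:v}, the remaining movers likewise never trade at a negative margin after any history.

Our benchmark for joint design is the \emph{threshold mechanism}. Each participant reports a type in $\Xi_i$, and trade occurs if the reported surplus is nonnegative. In that case participant $i$ pays $\tau_i$, the smallest value in $x_i(\Xi_i)$ that would lead to trade given the other reports. Its own report does not affect $\tau_i$, and truthful reporting leads to trade exactly when $x_i\ge\tau_i$. The mechanism is therefore truthful in dominant strategies, is ex-post individually rational, and attains $\FB$. In general it may run a deficit.

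\section{Efficiency Guarantee in the Multi-Stage Game (Vertical Structure)}\label{sec:upper}
We first solve Game~\ref{game:v} by backward induction. We then bound the markups of the later stages, compare the two directions of the chain, and derive the guarantee.

\subsection{Participants' Optimal Strategies}
Let $\mathcal C$ be the set of finite sums $\Gamma(c)=\sum_\ell q_\ell(z_\ell-c)^+$ with $q_\ell\ge0$. The demand of $\Gamma$ at price $p$ is $D_\Gamma(p)=\sum_{\ell:z_\ell\ge p}q_\ell$. For $p<p'$,
\begin{equation}\label{eq:slope}
(p'-p)D_\Gamma(p')\le\Gamma(p)-\Gamma(p')\le(p'-p)D_\Gamma(p).
\end{equation}
The monopoly profit at cost $c$ is
\[
(T\Gamma)(c)\triangleq\max_{p\ge c}\,(p-c)D_\Gamma(p).
\]
This is the maximum of zero and the affine functions $(z_\ell-c)D_\Gamma(z_\ell)$. Hence $T\Gamma\in\mathcal C$, with the same total mass $\sum_\ell q_\ell$. The operator $T$ commutes with translations and with multiplication by nonnegative constants. It satisfies $T\Gamma\le\Gamma$, and it fixes every function with a single term.

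For a finitely supported random variable $Z$, write $C_Z(c)=\E(Z-c)^+$ and $D_Z(c)=\Pr[Z\ge c]$. Let $MZ$ be a random variable with $C_{MZ}=TC_Z$. Define
\[
Z_k=x_k,\qquad Z_j=x_j+MZ_{j+1}\quad(j<k),
\]
where the two summands are independent.

\begin{lemma}\label{lem:backward}
Game~\ref{game:v} has an equilibrium. In every equilibrium, after any history ending with the quote $w_j$, the probability of trade lies between $\Pr[Z_{j+1}>w_j]$ and $\Pr[Z_{j+1}\ge w_j]$. A first mover with value $x$ earns $C_{MZ_2}(-x)$, and $\GFT\ge\E Z_1^+$.
\end{lemma}
\begin{proof}
The bounds on the probability of trade are immediate for $j=k-1$. Suppose they hold for $j$, and let $c=w_{j-1}-x_j$. A quote $p$ that leads to trade with probability $d$ earns $(p-c)d$. Since $d\le D_{Z_{j+1}}(p)$,
\[
(p-c')d\le C_{MZ_{j+1}}(c')\quad\text{for all }c'.
\]
Participant $j$ can earn arbitrarily close to $C_{MZ_{j+1}}(c)$ by quoting just below a monopoly price. An equilibrium quote therefore gives equality at $c'=c$. Thus $-d$ is a subgradient of $C_{MZ_{j+1}}$ at $c$, that is,
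\[
\Pr[MZ_{j+1}>c]\le d\le\Pr[MZ_{j+1}\ge c].
\]
For $j\ge2$, averaging over participant $j$'s type and quote proves the bounds for $j-1$. For $j=1$, we obtain the first mover's payoff, whose expectation is $\E Z_1^+$. The other payoffs are nonnegative by \eqref{eq:margin}.

For existence, let participant $k$ accept when indifferent. Suppose inductively that a quote $p$ in Stage $j$ leads to trade with probability exactly $D_{Z_{j+1}}(p)$. Let participant $j$ use the smallest optimal quote among the support points of $Z_{j+1}$ and one point above them. This selects the steepest affine piece active at $c$. Hence $d=\Pr[MZ_{j+1}\ge c]$, and the induction continues.
\end{proof}

\subsection{Markups in the Later Stages}
The next lemma compares the last $h$ tiers with a single buyer who holds their total value.

\begin{lemma}\label{lem:pass}
Let $Y=x_j+\dots+x_k$ and $h=k-j+1$. Then $C_{MZ_j}\le C_{Z_j}\le C_Y$, and for all $c\in\mathbb R$ and $a>0$,
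\begin{equation}\label{eq:pass}
C_{MZ_j}(c-a)\ge 2^{-h}aD_Y(c)-(h-1)C_Y(c).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows by induction from $T\Gamma\le\Gamma$ and $C_{Z_j}(c)=\E\, C_{MZ_{j+1}}(c-x_j)$. We prove \eqref{eq:pass} together with
\begin{equation}\label{eq:pass2}
aD_{Z_j}(c-a)\ge 2^{1-h}aD_Y(c)-(h-1)C_Y(c),
\end{equation}
which is clear for $h=1$. Since $C_{MZ_j}(c-a)\ge\frac a2D_{Z_j}(c-\frac a2)$, inequality \eqref{eq:pass2} with $a/2$ in place of $a$ gives \eqref{eq:pass}. Next, \eqref{eq:slope} and \eqref{eq:pass} give
\begin{align*}
aD_{MZ_j}(c-a)&\ge C_{MZ_j}(c-a)-C_{MZ_j}(c)\\
&\ge2^{-h}aD_Y(c)-hC_Y(c).
\end{align*}
Replacing $c$ by $c-x_{j-1}$ and averaging gives \eqref{eq:pass2} for $h+1$.
\end{proof}

Lemma~\ref{lem:pass} shows that a price cut passes through $h$ tiers at a loss depending only on $h$, provided that the upper tail $C_Y(c)$ is small. A heavy tail instead tempts the later movers to hold out for high types.

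\subsection{Direction of the Chain}
We now show that, for two independent groups, a constant share of the first best lies where at least one tail is small. For $\beta\ge1$, define the monopoly profit with a penalty on the tail:
\[
\rho_Y(x)\triangleq\sup_{y\in\mathbb R}\,\big[(x+y)D_Y(y)-\beta C_Y(y)\big]\ \ge0 .
\]

\begin{lemma}\label{lem:direction}
Let $A_\beta=3\big(1+8\beta(4\beta)^{2\beta}\big)$. For independent, finitely supported $X$ and $Y$,
\[
\E(X+Y)^+\le A_\beta\big(\E\rho_Y(X)+\E\rho_X(Y)\big).
\]
\end{lemma}
\begin{proof}
For real $y\le\max Y$, let $m_Y(y)=C_Y(y)/D_Y(y)$, and define $m_X$ likewise. Call a pair $(x,y)$ of support points \emph{good} if at least one of the following holds:
\begin{itemize}
\item[(G1)] $x+y_0\ge2\beta m_Y(y_0)$ for some real $y_0\le y$;
\item[(G2)] $x_0+y\ge2\beta m_X(x_0)$ for some real $x_0\le x$.
\end{itemize}
Good pairs have $x+y\ge0$. Let $G$ be their contribution to $\E(X+Y)^+$.

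Fix $x$. If some $y$ satisfies (G1), let $y_0$ be a witness for the smallest such $y$. The pairs satisfying (G1) are then those with $y\ge y_0$. Given $X=x$, they contribute
\begin{align*}
(x+y_0)D_Y(y_0)+C_Y(y_0)&\le\tfrac32(x+y_0)D_Y(y_0)\\
&\le3\rho_Y(x),
\end{align*}
where both steps use $\beta C_Y(y_0)\le\frac12(x+y_0)D_Y(y_0)$. By symmetry,
\begin{equation}\label{eq:good}
G\le3\big(\E\rho_Y(X)+\E\rho_X(Y)\big).
\end{equation}

Call the remaining pairs with $x+y>0$ \emph{bad}. They satisfy $x+y<2\beta\min\{m_X(x),m_Y(y)\}$. Fix $y$, put $m=m_Y(y)$, and consider the bad pairs $(x,y)$ with $m_X(x)\ge m$. Suppose there is one, so that $m>0$, and let $x_0$ be the smallest such $x$. Given $Y=y$, these pairs contribute at most
\[
2\beta mD_X(x_0)\le2\beta C_X(x_0).
\]
Put $x_1=x_0+m/2$. Then $x_1+y>m/2$, and \eqref{eq:slope} gives $C_X(x_1)\ge C_X(x_0)/2>0$. Let $x_2$ be the infimum of
\[
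\{z\in[x_1,\max X]:\ z+y\ge2\beta\min\{m,m_X(z)\}\}.
\]
This set contains $\max X$. If $z$ belongs to it, every pair $(x,y)$ with $x\ge z$ is good. The good pairs thus contribute at least $C_X(z)$ given $Y=y$, and by continuity at least $C_X(x_2)$.

For $z\in[x_1,x_2)$, we have $z+y<2\beta m$ and $(z+y)D_X(z)<2\beta C_X(z)$. The second inequality makes $(z+y)^{2\beta}C_X(z)$ nondecreasing on $[x_1,x_2]$. The first gives $(x_2+y)/(x_1+y)\le4\beta$, which also holds if $x_2=x_1$. Therefore
\[
C_X(x_0)\le2C_X(x_1)\le2(4\beta)^{2\beta}C_X(x_2).
\]
Averaging over $y$, the bad pairs with $m_X(x)\ge m_Y(y)$ contribute at most $4\beta(4\beta)^{2\beta}G$. The other bad pairs obey the same bound by symmetry. Adding $G$ and using \eqref{eq:good} completes the proof.
\end{proof}

Combining the three lemmas gives the guarantee.

\begin{theorem}\label{thm:upper}
For every $k\ge2$ there is $c_k>0$ with the following property. Take any market in $\mathcal M(k,H)$ and any vertical order. Let $\GFT$ and $\GFT'$ be the gains from trade in arbitrary equilibria of that order and of its reverse. With $\Lambda=\ln(k^2H)$,
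\[
\frac{\GFT+\GFT'}2\ge\frac{c_k\FB}{\Lambda^{\lfloor(k-1)/2\rfloor}},
\qquad
\GFT\ge\frac{\FB}{k\Lambda^{k-1}} .
\]
\end{theorem}
\begin{proof}
Define
\[
Q_j=\E\Big(x_1+\dots+x_{j-1}+Z_j-\tfrac{j-1}k\Big)^+ .
\]
Lemma~\ref{lem:backward} gives $Q_1\le\GFT$. For $j<k$, put $c=\frac{j-1}k-x_1-\dots-x_j$. Then $Q_j=\E\, C_{MZ_{j+1}}(c)$ and $Q_{j+1}=\E\, C_{Z_{j+1}}(c+\frac1k)$. The first claim of Lemma~\ref{lem:pass} implies $Z_{j+1}\le(k-j)H\le c+kH$. Since $D_{Z_{j+1}}(p)\le C_{MZ_{j+1}}(c)/(p-c)$ for $p>c$,
\[
C_{Z_{j+1}}(c+\tfrac1k)=\int_{c+1/k}^{c+kH}\!\!D_{Z_{j+1}}(p)\,dp\le\Lambda\, C_{MZ_{j+1}}(c).
\]
Hence $Q_{j+1}\le\Lambda^j\GFT$. As $S$ is an integer, $Q_k=\E(S-\frac{k-1}k)^+\ge\FB/k$. This proves the second bound.

For the first bound, let $h=\lfloor k/2\rfloor=k-t-1$ and $\beta=h2^h$. Let $X$ and $Y$ be the total values of the first $h$ and the last $h$ participants. Let $b=S-X-Y-t/k$, which is independent of $(X,Y)$. Then $Q_{t+1}=\E\, C_{MZ_{t+2}}(-X-b)$.

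Apply \eqref{eq:pass} with $c=y$ and $a=X+b+y$, for every $y$ with $a>0$. The other $y$ give nonpositive terms in the supremum defining $\rho_Y$. Therefore
\[
\E\rho_Y(X+b)\le2^hQ_{t+1}\le2^h\Lambda^t\GFT .
\]
The reverse order likewise gives $\E\rho_X(Y+b)\le2^h\Lambda^t\GFT'$. Now condition on $b$ and apply Lemma~\ref{lem:direction} to $X+b$ and $Y$, noting that $\rho_{X+b}(y)=\rho_X(y+b)$. Since $t/k<1/2$,
\[
\tfrac12\FB\le\E(S-\tfrac tk)^+\le A_\beta2^h\Lambda^t(\GFT+\GFT').
\]
We may take $c_k=1/(2^{h+2}A_\beta)$.
\end{proof}

Theorem~\ref{thm:upper} shows that a coin flip removes the logarithmic losses of $\lfloor k/2\rfloor$ of the $k-1$ quotes. For $k=2$ none remains, and we recover the result of \cite{dmsw} with a weaker constant. For $k=3$ one remains. We show next that it cannot be removed.

\section{Efficiency Limit for Three Participants (Vertical and Horizontal Structures)}\label{sec:three}
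We first show how independent types can imitate a correlated distribution. We then construct the market and compare the nine structures in it.

\subsection{Imitating Correlation with Independent Types}
A \emph{template} consists of finite sets $\Xi_i$, integer functions $f_i,g_i$ on $\Xi_i$, and positive functions $\omega_i$ on $\Xi_i$. Let $\|f\|$ and $\|g\|$ be the largest absolute values of the $f_i$ and the $g_i$. A profile $\xi$ is \emph{valid} if $F(\xi)\triangleq\sum_if_i(\xi_i)=0$. A valid profile is \emph{rigid} if no valid profile differs from it in exactly one type.

\begin{lemma}\label{lem:embed}
For every template and every $\delta>0$, there are a market on these type sets with $|x_i|\le(1+\|f\|)(1+k\|g\|)$ and a positive multiple $W$ of its joint prior such that:
\begin{itemize}
\item[(a)] valid profiles have $S=\sum_ig_i(\xi_i)$ and $W=\prod_i\omega_i(\xi_i)$;
\item[(b)] $F<0$ implies $S<0$, and $\sum_{\xi\text{ invalid}}W(\xi)S(\xi)^+\le\delta$;
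\item[(c)] the threshold mechanism collects $S^+$ at every rigid profile, and at least $-(k-1)S^+$ at every profile.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B=1+k\|g\|$ and $x_i=Bf_i+g_i$. Give type $\xi_i$ a probability proportional to $\varepsilon^{f_i(\xi_i)}\omega_i(\xi_i)$, and let $W=\varepsilon^F\prod_i\omega_i$. Then (a) holds. If $F\le-1$, then $S\le-1$. The finitely many profiles with $F\ge1$ have $W\to0$ as $\varepsilon\to0$, so (b) holds for small $\varepsilon$.

When trade occurs, $\tau_i\ge x_i-S$, so the payments total at least $-(k-1)S$. At a rigid profile, replacing one type by a type of lower value must change $f_i$. Since $B>2\|g\|$, it decreases $f_i$ and so makes the surplus negative. Hence $\tau_i=x_i$ for all $i$ whenever a rigid profile trades.
\end{proof}

We call $W(\xi)$ the \emph{weight} of $\xi$. From now on we compute payoffs and gains with weights in place of probabilities. This changes neither best responses nor the ratio $\GFT/\FB$.

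\subsection{Market Construction}
Fix an integer $K\ge1$. The template has two kinds of types.

\subsubsection{Basic Types}
Each participant has the basic types $a\in\{0,1,2\}^K$. Let $(\lambda_1,\lambda_2,\lambda_3)=(1,-2,1)$. With sums over $\ell=1,\dots,K$, set
\begin{align*}
f_i(a)&=\lambda_i\Big(\sum_\ell5^{\ell-1}a_\ell+5^K\sum_\ell a_\ell^2\Big)-2\cdot5^K\mathbf 1\{i=1\},\\
g_i(a)&=\lambda_i\sum_\ell2^{\ell-1}a_\ell^2,\qquad
\omega_i(a)=2^{-\lambda_i\sum_\ell\ell a_\ell^2/2}.
\end{align*}
For a triple $(a,b,c)$ of basic types,
\begin{multline*}
F=\sum_\ell5^{\ell-1}(a_\ell-2b_\ell+c_\ell)\\
+5^K\big(|a|^2-2|b|^2+|c|^2-2\big).
\end{multline*}
The first $K$ coefficients lie in $[-4,4]$. Reducing modulo successive powers of $5$ shows that $F=0$ exactly when all $K+1$ coefficients vanish. The same argument shows that each $f_i$ is injective on basic types.

So a basic triple is valid exactly when $a=b+u$ and $c=b-u$ with $|u|^2=1$, that is, $u=\pm e_\ell$ for some $\ell$. We call it a \emph{progression of level $\ell$}. It has surplus $2^\ell$ and weight $2^{-\ell}$, so it contributes $1$ to the first best. There are $2K3^{K-1}$ progressions.

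A basic type lies in at most two progressions of each level. Hence, for $\mu>0$,
\begin{equation}\label{eq:basic}
\mu\sum\big\{W(\xi):\ \xi\ni a\text{ a progression},\ S(\xi)\ge\mu\big\}\le4 .
\end{equation}
A typical type thus takes part in a weighted surplus of order $K$, but one margin can collect only a constant amount of it.

\subsubsection{Decoy Types}
We next give every basic type a reason to name a high margin. Let $\kappa=2^{-K}$ and $J=2^{K+6}$, so that $\kappa J=64$. Let $A=1+3\max|f_i(a)|$, with the maximum over basic types. To each pair $(i,a)$ of a participant and a basic type, assign a distinct odd positive integer $n(i,a)<2\cdot3^{K+1}$.

Let $j<j'$ be the other two participants. Give $j$ two new types indexed by $y\in\{0,1\}$, and give $j'$ two new types indexed by $z\in\{0,1\}$, with
\begin{align*}
f_j&=A\,n(i,a)-f_i(a),& f_{j'}&=-A\,n(i,a),\\
g_j&=J(1+y)-g_i(a),& g_{j'}&=Jz,\\
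\omega_j&=\kappa2^{-y}/\omega_i(a),& \omega_{j'}&=2^{-z}.
\end{align*}

For a triple containing a decoy type, $F$ equals $A$ times a signed sum of one, two, or three of the odd integers, plus a remainder of absolute value below $A$. So $F=0$ requires exactly two decoy types, both from the same pair $(i,a)$. By injectivity of $f_i$, the third type is $a$.

Each pair $(i,a)$ therefore adds exactly four valid \emph{decoy triples}, with surplus $J(1+y+z)$ and weight $\kappa2^{-y-z}$. Their total weight is $9\kappa/4$, and their total weighted surplus is $15\kappa J/4=240$. Over all pairs, the decoy triples contribute $720\cdot3^K$.

\subsection{Equilibrium Analysis and Structure Comparison}
Apply Lemma~\ref{lem:embed} to this template with $\delta=1/K$. Call a margin \emph{low} if it is at most $2^K$.

\begin{lemma}\label{lem:low}
Fix an equilibrium of any of the nine structures, and a participant $i$ who quotes in Stage 1. Every basic type $a$ of $i$ names a low margin with probability at most $1/K$.
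\end{lemma}
\begin{proof}
Suppose the probability exceeds $1/K$. By \eqref{eq:margin} and \eqref{eq:basic}, almost every low margin that $a$ names earns at most $4$ from progressions, $2^K\cdot9\kappa/4=9/4$ from decoy triples, and $\delta$ from invalid triples. The equilibrium payoff of $a$ is therefore below $8$. We show that the margin $J/4$ earns at least $8$.

Let $b$ be the other quoting participant's decoy type for $(i,a)$ with index $0$. It lies in exactly two valid triples, both containing $a$. One has surplus $J$ and weight $\kappa$. The other has surplus $2J$ and weight $\kappa/2$.

\emph{Vertical structure.} Let $a$ name $J/4$, and count payoffs over the triples containing $a$ and $b$. With a margin just below $3J/4$, type $b$ earns arbitrarily close to $(3J/4)(3\kappa/2)=72$, or more. Let $d$ be the expected weight of its valid triples that trade under its equilibrium response. That response earns at most $2Jd+\delta$, so $2Jd\ge71$. Type $a$ thus earns at least $Jd/4>8$.

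\emph{Horizontal structure.} Let $U$ be the equilibrium payoff of $b$. The margin $J/2$ leads to trade on both valid triples whenever $a$ names a low margin, so $U\ge32/K$.

Suppose $b$ names margins $\nu\ge7J/4$ with positive probability. Let $P_\nu$ be the probability that the margin of $a$ is at most $2J-\nu$. By \eqref{eq:margin}, almost every such $\nu$ fails to trade on the triple of surplus $J$ and satisfies $U\le\nu P_\nu\kappa/2+\delta$. A margin just below $\nu-J$ trades on both triples with probability at least $P_\nu$. Since $\nu-J\ge3\nu/7$,
\[
U\ge\tfrac32(\nu-J)P_\nu\kappa\ge\tfrac97\cdot\tfrac12\nu P_\nu\kappa\ge\tfrac97(U-\delta).
\]
This gives $U\le9/(2K)$, a contradiction. So the margin of $b$ is almost surely below $7J/4$. By naming $J/4$, type $a$ then trades on the triple of surplus $2J$ and earns at least $(J/4)(\kappa/2)=8$.
\end{proof}

\begin{theorem}\label{thm:three}
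There is an absolute constant $C$ such that, for all sufficiently large $H$, some market in $\mathcal M(3,H)$ with $\gamma,v,\theta\ge0$ has the following properties.
\begin{itemize}
\item[(a)] Every equilibrium of each of the six vertical and three horizontal structures has $\GFT\le C\,\FB/\ln H$.
\item[(b)] The threshold mechanism attains $\FB$ with a positive expected budget surplus.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:margin}, a progression trades only when participant $i$ of Lemma~\ref{lem:low} names a low margin. The weighted gains from trade are therefore at most
\[
\tfrac1K\cdot2K3^{K-1}+720\cdot3^K+\delta\le722\cdot3^K .
\]
The weighted first best is at least $2K3^{K-1}$. Hence $\GFT/\FB\le1083/K$.

A valid triple with two basic types is a progression and is determined by those two types. So progressions are rigid. By Lemma~\ref{lem:embed}(c), the weighted budget surplus is at least $2K3^{K-1}-2(720\cdot3^K+1)$, which is positive for $K\ge2200$.

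We have $\|f\|=O(K15^K)$ and $\|g\|=O(2^K)$, so all absolute values are bounded by an integer $H_0=O(K30^K)$. Adding $(-H_0,2H_0,-H_0)$ to the values makes $\gamma,v,\theta$ nonnegative. This only translates the quotes, and it leaves the sum of the threshold payments unchanged. Finally, take the largest $K$ with $3H_0\le H$. Then $K=\Omega(\ln H)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:three} settle the worst-case comparison of the structures. A coin flip between the orders (operator, server, user) and (user, server, operator) guarantees $\Omega(1/\log H)$. No rule that selects among the nine structures has a guarantee of higher order, even if it knows the priors and selects the equilibrium. A horizontal structure also always has an equilibrium without trade, in which both quoting participants name margins above $3H$.

The bound in (a) also holds if one participant quotes a price to each of the other two and both must accept. Suppose the same quotes of type $a$ led to trade on two progressions $(a,b,c)$ and $(a,b',c')$, with nonnegative margins. Then $(a,b,c')$ and $(a,b',c)$ would both have $S\ge0$. But their values of $F$ are nonzero and opposite, contradicting Lemma~\ref{lem:embed}(b). So the progressions contribute at most $3^K$ in total.

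\section{Efficiency Limit for Any Number of Tiers}\label{sec:general}
We now match Theorem~\ref{thm:upper} for every $k$. We first build a surplus distribution on which each uninformed quote loses a logarithmic factor. We then hide the surplus from any $t$ participants, and show that the small leakage in this hiding does not change the outcome.

\subsection{Surplus Distribution and Fixed Orders}
For levels $\ell=0,\dots,K-1$, let $q_0=1$ and $q_\ell=2^{\ell-1}$ for $\ell\ge1$, so that $q_0+\dots+q_\ell=2^\ell$. Let $\sigma^{(1)}_0=20$ and $\sigma^{(1)}_\ell=2^{-\ell}$ for $\ell\ge1$. For $j\ge1$, define
\[
\sigma^{(j+1)}_\ell=2^{-\ell}\sum_{i\le\ell}q_i\sigma^{(j)}_i,\qquad
L_j(\mu)=\sum_\ell q_\ell(\sigma^{(j)}_\ell-\mu)^+ .
\]

\begin{lemma}\label{lem:ladder}
For all $j\ge1$:
\begin{itemize}
\item[(a)] $TL_{j+1}=L_j$;
\item[(b)] $K^j/(2^jj!)\le L_j(0)\le20K^j$;
\item[(c)] $0<\sigma^{(j)}_\ell\le20$, and $2^{K+j}\sigma^{(j)}_\ell$ is an integer;
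\item[(d)] the levels with $\sigma^{(j)}_\ell>1$ contribute at most $B_j$ to $L_j(0)$, where $B_j$ does not depend on $K$;
\item[(e)] $D_{L_1}(\mu)\le1/\mu$ on $(0,1]$, and $D_{L_1}(\mu)=1$ on $[1,20]$.
\end{itemize}
\end{lemma}
\begin{proof}
The sequence $\sigma^{(1)}$ is strictly decreasing, and taking running weighted averages preserves this property. Hence the demand of $L_{j+1}$ at $\sigma^{(j+1)}_\ell$ is $2^\ell$, and
\[
TL_{j+1}(\mu)=\Big(\max_\ell\sum_{i\le\ell}q_i(\sigma^{(j)}_i-\mu)\Big)^+=L_j(\mu).
\]
Put $R^{(j)}_\ell=2^\ell\sigma^{(j)}_\ell$. Then $R^{(j+1)}_\ell=R^{(j)}_0+\frac12\sum_{i=1}^\ell R^{(j)}_i$. By induction, $2^{j-1}R^{(j)}_\ell$ is an integer and
\[
2^{1-j}\binom{\ell+j-1}{j-1}\le R^{(j)}_\ell\le20(\ell+1)^{j-1}.
\]
Since $L_j(0)=R^{(j+1)}_{K-1}$ and $\sigma^{(j)}_0=20$, parts (b) and (c) follow. The contribution in (d) is at most
\[
\sum_\ell q_\ell(\sigma^{(j)}_\ell)^2\le400\sum_{\ell\ge0}(\ell+1)^{2j-2}2^{-\ell}\triangleq B_j .
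\]
Part (e) is immediate from the definition of $\sigma^{(1)}$.
\end{proof}

This already shows that the second bound of Theorem~\ref{thm:upper} has the right exponent.

\begin{proposition}\label{prop:fixed}
For every $k\ge2$, every fixed vertical order, and all sufficiently large $H$, some market in $\mathcal M(k,H)$ has $\GFT=O_k(\FB/(\ln H)^{k-1})$ in every equilibrium of that order.
\end{proposition}
\begin{proof}
Measure money in units of $2^{K+k}$. Give the last mover the value $\sigma^{(k-1)}_\ell$ with weight $q_\ell$, and give everyone else the value zero. By Lemma~\ref{lem:ladder}(a), $C_{Z_2}$ is proportional to $L_1$. By Lemmas~\ref{lem:backward} and~\ref{lem:ladder}(e), the first mover earns $20$, whereas a margin of at most $1$ earns at most $1$. So trade requires $S>1$, and $\GFT/\FB\le B_{k-1}/L_{k-1}(0)$. Take the largest $K$ with $20\cdot2^{K+k}\le H$.
\end{proof}

\subsection{Hiding the Surplus by Secret Sharing}
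Let $k\ge3$, so that $t\ge1$ and $2t+1\le k$. Let $K=m^2$. Identify the levels $\ell$ with the pairs $(a,b)$, where $1\le a\le m<b\le2m$, and put $u^\ell=e_a+e_b\in\mathbb Z^{2m}$. Every participant has the type set $\{-n,\dots,n\}^{2m}$, where $n\ge2k^t$.

A profile is a \emph{sharing of level $\ell$} if $\xi_i=P(i)$ for $i=1,\dots,k$, where $P:\mathbb R\to\mathbb R^{2m}$ is a polynomial of degree $t$ with leading coefficient $u^\ell$. Types of $t$ given participants are \emph{complete} if they extend to a sharing of every level.

\begin{lemma}\label{lem:share}
\begin{itemize}
\item[(a)] Types of $t+1$ participants extend to at most one sharing. Types of $t$ participants extend to at most one sharing of each level.
\item[(b)] For any set $\mathcal A$ of $t$ participants and any level, the types of $\mathcal A$ are complete in all but an $O_k(m/n)$ fraction of the sharings of that level.
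\item[(c)] There is a template whose valid profiles are the sharings, such that every sharing of level $\ell$ has
\[
\sum_ig_i(\xi_i)=(2t)!\,2^{K+t}\sigma^{(t)}_\ell,\qquad\prod_i\omega_i(\xi_i)=q_\ell .
\]
Moreover, $\ln(\|f\|+\|g\|)=O_k(K+m\ln(mn))$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A polynomial of degree $t$ is determined by $t+1$ values, or by $t$ values and its leading coefficient.

(b) Let $P$ give a sharing of level $\ell$. The polynomial
\[
P(z)+(u^{\ell'}-u^\ell)\prod_{i\in\mathcal A}(z-i)
\]
has leading coefficient $u^{\ell'}$ and agrees with $P$ on $\mathcal A$. At $1,\dots,k$, it changes each coordinate by an integer of absolute value at most $k^t$. So the types of $\mathcal A$ are complete unless some coordinate of some type exceeds $n-k^t$ in absolute value.

The sharings of level $\ell$ form a Cartesian product over the $2m$ coordinates. Each factor has $\Omega_k(n^t)$ elements, because any integer lower coefficients of absolute value at most $n/(2tk^t)$ keep all $k$ values in $[-n,n]$. Prescribing one participant's value leaves at most $(2n+1)^{t-1}$ elements of the factor. A union bound over $2m$ coordinates, $k$ participants, and $2k^t$ extreme values proves the claim.

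(c) Call a function of the profile \emph{additive} if it is a sum of functions of single types. The types lie on a polynomial $P$ of degree at most $t$ exactly when all $(t+1)$-st differences of the sequence $\xi_1,\dots,\xi_k$ vanish. These are $O_k(m)$ additive integer equations. Define also the additive functions
\begin{align*}
U_a&=\sum_{i=1}^{t+1}(-1)^{t+1-i}\binom t{i-1}\xi_{i,a},\\
U_{ab}&=\sum_{i=1}^{2t+1}(-1)^{i-1}\binom{2t}{i-1}\xi_{i,a}\xi_{i,b}.
\end{align*}
Suppose the types lie on $P$, and let $u$ be its coefficient of $z^t$. Then $U_a$ is the $t$-th difference of $P_a$, and $U_{ab}$ is the $2t$-th difference of $P_aP_b$. Hence $U_a=t!\,u_a$ and $U_{ab}=(2t)!\,u_au_b$. This step needs $2t+1\le k$.

Add the equations $t!\,U_{aa}=(2t)!\,U_a$ for all $a$, and $\sum_{a\le m}U_a=\sum_{a>m}U_a=t!$. They say that $u$ is a zero-one vector with a single one in each half. The sharings are therefore the common zeros of $O_k(m)$ additive integer functions, whose summands have size $O_k(mn^2)$. Combine these functions as digits, in a base larger than all their absolute values. The result is an additive function $F$ with the same zeros and $\ln\|f\|=O_k(m\ln(mn))$.

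Finally, split the additive functions
\[
\sum_{\ell=(a,b)}2^{K+t}\sigma^{(t)}_\ell U_{ab}
\quad\text{and}\quad
\sum_{\ell=(a,b)}\frac{\ln q_\ell}{(2t)!}\,U_{ab}
\]
into their summands $g_i$ and $\ln\omega_i$. On a sharing of level $\ell$, only the terms indexed by $\ell$ survive. By Lemma~\ref{lem:ladder}(c), the $g_i$ are integers of size $O_k(K2^Kn^2)$.
\end{proof}

\subsection{Equilibrium Analysis for All Orders}
Types near the boundary of the box leak information about the level, and invalid profiles have positive weight. The next lemma controls both effects. For functions in $\mathcal C$, let $\|\cdot\|_\infty$ be the supremum norm on $[0,\infty)$.

\begin{lemma}\label{lem:stable}
For $\Gamma,\bar\Gamma\in\mathcal C$ and $0<\alpha\le1$,
\[
\|T\Gamma-T\bar\Gamma\|_\infty\le\alpha\big(\Gamma(0)+\bar\Gamma(0)\big)+\tfrac2\alpha\|\Gamma-\bar\Gamma\|_\infty .
\]
\end{lemma}
\begin{proof}
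Fix $\mu\ge0$. Let $p\ge\mu$ attain $T\Gamma(\mu)$, and put $p'=p-\alpha(p-\mu)$. Applying \eqref{eq:slope} to both functions gives
\[
\alpha(p-\mu)D_{\bar\Gamma}(p')\ge\alpha\,T\Gamma(\mu)-2\|\Gamma-\bar\Gamma\|_\infty .
\]
Since $p'-\mu=(1-\alpha)(p-\mu)$,
\[
T\bar\Gamma(\mu)\ge(1-\alpha)T\Gamma(\mu)-\tfrac2\alpha\|\Gamma-\bar\Gamma\|_\infty .
\]
Now use $T\Gamma(\mu)\le\Gamma(0)$, and exchange the two functions.
\end{proof}

\begin{theorem}\label{thm:general}
For every $k\ge3$ there is a constant $C_k$ such that, for all sufficiently large $H$, some market in $\mathcal M(k,H)$ has the following properties.
\begin{itemize}
\item[(a)] Every equilibrium of every vertical order has
\[
\GFT\le\frac{C_k\,\FB}{(\ln H)^{\lfloor(k-1)/2\rfloor}} .
\]
\item[(b)] The threshold mechanism attains $\FB$ with a positive expected budget surplus.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:embed} to the template of Lemma~\ref{lem:share}(c) with $\delta=1/n$. We choose $n$ in Step 2, as a function of $k$ and $K$ only. Measure money in units of $(2t)!\,2^{K+t}$, so that a sharing of level $\ell$ has surplus $\sigma^{(t)}_\ell$ and weight $q_\ell$. Fix an order and an equilibrium, and relabel the participants along the order.

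\emph{Step 1: An ideal recursion.} For a prefix $\xi_{\le j}=(\xi_1,\dots,\xi_j)$, let $W(\xi_{\le j})$ be the total weight of its extensions. With $Z_{k+1}=0$, define
\[
\Gamma_j[\xi_{\le j}](\mu)=W(\xi_{\le j})\,C_{Z_{j+1}}\Big(\mu-\sum_{i\le j}x_i(\xi_i)\Big).
\]
Then $\Gamma_k[\xi](\mu)=W(\xi)(S(\xi)-\mu)^+$. Independence and the definition of $Z_j$ give
\begin{equation}\label{eq:rec}
\Gamma_{j-1}[\xi_{\le j-1}]=\sum_{\xi_j}T\Gamma_j[\xi_{\le j}].
\end{equation}

Call a profile \emph{ideal} if it is a sharing whose first $t$ types are complete. Let $\bar\Gamma_k$ equal $\Gamma_k$ on ideal profiles and zero elsewhere, and define $\bar\Gamma_j$ for $j<k$ by the recursion \eqref{eq:rec}.

By Lemma~\ref{lem:share}(a), each $\bar\Gamma_j[\xi_{\le j}]$ with $j>t$ has at most one term, so $T$ fixes it. Hence $\bar\Gamma_t$ equals $L_t$ on complete prefixes and zero elsewhere. Lemma~\ref{lem:ladder}(a) now gives
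\[
\bar\Gamma_1[\xi_1]=N(\xi_1)\,L_1,
\]
where $N(\xi_1)$ counts the complete prefixes of length $t$ that begin with $\xi_1$. Let $N=\sum_{\xi_1}N(\xi_1)$. There are exactly $N$ ideal profiles of each level, so their total weighted surplus is $V=NL_t(0)$.

\emph{Step 2: The error.} Define
\[
\Err_j=\sum_{\xi_{\le j}}\big\|\Gamma_j[\xi_{\le j}]-\bar\Gamma_j[\xi_{\le j}]\big\|_\infty .
\]
Then $\Err_k$ is the weighted positive surplus of the profiles that are not ideal. When $n/m$ is large enough, Lemma~\ref{lem:share}(b) gives $N\ge1$, so $V\ge20$. Together with Lemma~\ref{lem:embed}(b), it also gives $\Err_k\le\eta V$. Here $0<\eta=O_k(m/n)$ does not depend on the order, and we may assume $\eta\le1$.

Since $T\Gamma\le\Gamma$, the sums of $\Gamma_j[\cdot](0)$ and $\bar\Gamma_j[\cdot](0)$ over all prefixes are at most $2V$ and $V$. By \eqref{eq:rec} and Lemma~\ref{lem:stable},
\[
\Err_{j-1}\le3\alpha V+2\,\Err_j/\alpha .
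\]
So $\Err_j\le\zeta V$ with $0<\zeta\le1$ implies $\Err_{j-1}\le5\sqrt\zeta\,V$. Choose $n$ so that $25\eta^{2^{-k}}\le L_t(0)^{-2}$. By Lemma~\ref{lem:ladder}(b), an $n$ polynomial in $K$ suffices for fixed $k$. Induction gives $\Err_j\le25\eta^{2^{j-k}}V$, and therefore
\begin{equation}\label{eq:err}
\Err_j\le N/L_t(0)\qquad(1\le j\le k).
\end{equation}

\emph{Step 3: The first mover.} Call $\xi_1$ \emph{typical} if $\|\Gamma_1[\xi_1]-\bar\Gamma_1[\xi_1]\|_\infty<N(\xi_1)$. Fix such a type and write $\Gamma=\Gamma_1[\xi_1]$. By Lemma~\ref{lem:backward}, its equilibrium payoff is $T\Gamma(0)$, and a margin $\mu>0$ earns at most $\mu D_\Gamma(\mu)$.

Lemma~\ref{lem:ladder}(e) gives $L_1(\mu/2)-L_1(\mu)\le1$ for $0<\mu\le1$, and $L_1(10)-L_1(20)=10$. By \eqref{eq:slope}, for $0<\mu\le1$,
\begin{align*}
\mu D_\Gamma(\mu)&\le2\big(\Gamma(\mu/2)-\Gamma(\mu)\big)\le6N(\xi_1),\\
T\Gamma(0)&\ge10D_\Gamma(10)\ge\Gamma(10)-\Gamma(20)\ge8N(\xi_1).
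\end{align*}
A typical type therefore names a margin above $1$. By \eqref{eq:margin}, it trades only when $S>1$.

\emph{Step 4: The gains from trade.} By Lemma~\ref{lem:ladder}(d), the ideal profiles that begin with a typical type contribute at most $NB_t$. The other first types have $\sum N(\xi_1)\le\Err_1$, so by \eqref{eq:err} their ideal profiles contribute at most $N$. The profiles that are not ideal contribute at most $\Err_k\le N$. The weighted first best is at least $V$, so
\[
\frac\GFT\FB\le\frac{B_t+2}{L_t(0)}=O_k(K^{-t}).
\]
Since $n$ is polynomial in $K=m^2$, Lemmas~\ref{lem:embed} and~\ref{lem:share}(c) bound all absolute values by $\exp(O_k(K))$ in the original units. For large $H$ we can thus take a square $K=\Omega_k(\ln H)$. This proves (a).

For (b), every sharing is rigid by Lemma~\ref{lem:share}(a), because $k-1\ge t+1$. By Lemma~\ref{lem:embed}(c), the weighted budget surplus is at least $V-(k-1)/n>0$.
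\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:general} show that the worst-case efficiency of the best vertical order is $\Theta_k((\log H)^{-\lfloor(k-1)/2\rfloor})$. The two proofs explain the exponent from opposite sides. Independent types can hide the size of the surplus from every group with fewer than half of the participants, and each of the first $t$ quotes then loses a logarithmic factor. By Lemma~\ref{lem:direction}, they cannot hide it from both halves of the chain at once.

\section{Conclusion}\label{sec:conclusion}
We studied one transaction among participants with independent private values, each of whom moves once. The constant guarantee known for two participants fails for the three participants of federated learning, under every vertical and horizontal structure. It fails even in markets where a joint design attains the first best without a subsidy. For any fixed number of tiers, a coin flip between an order and its reverse has the best worst-case efficiency of any rule for choosing a vertical order, up to a factor depending only on the number of tiers.

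Our constant $c_k$ is doubly exponentially small in $k$, and we have not tried to optimize it. We leave open whether the limits persist under regular priors, repeated offers, or contracts with upfront fees, and whether the guarantee extends to many users who congest one another.

\end{document}
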